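# Proper Learning of Well-Conditioned Latent-Variable PCFGs: A Superpolynomial Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a singular value condition, the spectral algorithm of Cohen et al. (2014) learns latent-variable PCFGs (L-PCFGs) in polynomial time. It returns tensors with entries of both signs, rather than a grammar. We prove that this cannot be repaired. Assuming the randomized exponential time hypothesis, no algorithm with running time $m^{(\log m)^c}$, for $c<1/3$, can learn these $m$-state models and return an L-PCFG. This holds even if the algorithm is given the exact tensors, may use any number of hidden states, and needs only total variation error 0.99. In particular, no polynomial-time variant of EM can match the spectral guarantee. The proof has three parts: an encoding of satisfiability in moments that can be computed without a satisfying assignment; a well-conditioned grammar that has these moments and hides the assignment in a change of basis; and a statistical test that no small grammar passes when the formula is unsatisfiable.

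**Keywords:** latent-variable PCFGs, spectral learning, proper learning, computational lower bounds

## 1. Introduction

Latent-variable PCFGs (Matsuzaki et al., 2005; Petrov et al., 2006) are usually estimated in one of two ways. The EM algorithm returns a probabilistic grammar, but may stop at a poor local optimum. The spectral algorithm of Cohen et al. (2014) has a polynomial guarantee whenever features of inside and outside trees separate the hidden states. However, it recovers the parameters only up to an unknown linear transformation at each non-terminal. Its parameters are therefore not probabilities, and its estimates of tree probabilities can be negative.

It is natural to ask for both advantages together. An algorithm that returns an L-PCFG is called a *proper* learner. For hidden Markov models, the rank conditions behind spectral learning also permit proper learning (Mossel and Roch, 2006). For L-PCFGs, Cohen and Collins (2014) obtained a proper learner under an additional assumption, that each hidden state has features occurring with no other state. One might hope to remove this assumption, perhaps by giving the learner extra hidden states.

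In this paper we show that the singular value condition is not enough for proper learning in polynomial time, under a standard complexity assumption. The number of hidden states in the output is limited only by the running time. The result thus applies to EM with any initialization or splitting schedule, to Bayesian and gradient-based estimators that return a grammar, and to any procedure that converts spectral estimates into a grammar.

The singular value condition is the main obstacle to a proof. A hardness reduction would normally hide a witness in states that the data cannot distinguish. Here there are no such states: the data reveal the entire model up to a change of basis. The reduction must therefore write down the entire model, in some basis, without knowing the witness. It must also defeat grammars whose states have no linear relationship with the true ones.

The argument uses three results:

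- *Moments that do not reveal the witness.* Theorem 5 turns a formula into a moment vector and a multilinear form. If the formula is satisfiable, the moments come from product vectors on which the form is large. Otherwise the form is small on all product vectors.
- *Hiding in a change of basis.* Theorem 7 realizes the moments in a well-conditioned L-PCFG whose tensor form depends on the moments alone.
- *A test for learned grammars.* Theorem 8 gives a statistic that, for an unsatisfiable formula, is small under every L-PCFG of moderate size.

The lower bound also holds, at error $1/m$, for grammars whose tree sizes have exponential tails. For these, memorizing the training set takes time $m^{O(\log m)}$. Hence on this class spectral learning takes polynomial time, while the complexity of proper learning is $m^{(\log m)^{\Theta(1)}}$.

## 2. Related Work

The algorithm of Cohen et al. (2014) builds on that of Hsu et al. (2009) for HMMs. When transition and emission matrices have full rank, HMM parameters can themselves be recovered (Mossel and Roch, 2006; Anandkumar et al., 2012). Zhao and Poupart (2014) study the negative probabilities produced by spectral methods. Buhai et al. (2020) give empirical evidence that extra hidden states help likelihood-based learning.

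Several kinds of hardness result are known. Without rank conditions, HMMs encode noisy parities (Mossel and Roch, 2006), which obstructs proper and improper learners alike. Abe and Warmuth (1992) show that fitting probabilistic automata to arbitrary data is hard. Finding an exact nonnegative model of prescribed size is hard for matrices (Vavasis, 2009), probabilistic automata (Kiefer and Wachter, 2014) and linear systems (Liu, 2026). These last results are the closest to ours, but they do not exclude a learner that is approximate and uses polynomially more states. Pitt and Warmuth (1993) exclude every polynomial increase in size for consistent deterministic automata, in a setting with no rank condition. Glasser et al. (2019) separate the sizes of exact signed and nonnegative tensor representations. In our instances the two sizes are equal, and the separation is purely computational.

The proof of Theorem 5 adapts two existing ideas. The first is to check a PCP on two unentangled superpositions of its variables (Aaronson et al., 2009; Chen and Drucker, 2010). This gives hardness results for tensor norms (Barak et al., 2012; Harrow and Montanaro, 2013). Our encoding resembles unambiguous state discrimination (Ivanovic, 1987), and its soundness has the rate found in birthday repetition (Manurangsi and Raghavendra, 2017). The second idea is to secret-share a witness so that local views can be simulated (Kilian, 1988; Dwork et al., 1992; Ishai et al., 2003). Broadbent and Grilo (2020) used such simulation to prove hardness of a consistency problem for marginals. We prove the versions of both ideas that we need.

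## 3. Notation

We write $[n]=\{1,\dots,n\}$, and $[\![\cdot]\!]$ for the indicator of a statement. Logarithms have base 2. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\sigma_m$ is the $m$th largest singular value. The all-ones vector is $\mathbf 1$, the standard basis vectors are $e_i$, and $(1,v)$ is the column vector formed by placing 1 above $v$. We use $\otimes$ for Kronecker products and $\oplus$ for block-diagonal sums. A four-linear form on a space $V$ is identified with a linear functional on $V^{\otimes4}$.

Implicit constants are absolute. Inequalities are asserted for all sufficiently large inputs.

## 4. L-PCFGs and Proper Learning

### 4.1 Basic Definitions

An L-PCFG has non-terminals $\mathcal N$, partitioned into in-terminals and pre-terminals, and hidden states $[m]$. An in-terminal rewrites by $a(h_1)\to b(h_2)\,c(h_3)$ with probability $T^{a\to b\,c}_{h_1,h_2,h_3}$. A pre-terminal rewrites by $a(h)\to x$ with probability $[q_{a\to x}]_h$. The root is the in-terminal $a(h)$ with probability $\pi^a_h$. The learner sees *skeletal trees*, in which the hidden states are erased. We write $p(t)$ for the probability of such a tree and $|t|$ for its number of nodes.

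Given invertible matrices $G^a$, the *tensor form* of the grammar consists of

$$C^{a\to b\,c}_{i,j,l}=\sum_{h_1,h_2,h_3}[(G^a)^{-1}]_{h_1,i}\,G^b_{j,h_2}\,G^c_{l,h_3}\,T^{a\to b\,c}_{h_1,h_2,h_3} \tag{1}$$

together with the vectors $q_{a\to x}(G^a)^{-1}$, $G^a\pi^a$ and $\mathbf 1^\top(G^a)^{-1}$. Contracting these quantities along a tree gives its probability, because the matrices cancel (Cohen et al., 2014, Theorem 3). Placing $\mathbf 1^\top(G^a)^{-1}$ at unexpanded nodes gives the probability of a partial derivation. A tensor form therefore suffices to sample trees one rule at a time.

The total variation distance between two grammars is $1-\sum_t\min\{p(t),\hat p(t)\}$. This definition allows a learned grammar to put mass on infinite derivations.

### 4.2 Well-Conditioned Grammars

Let $\phi$ and $\psi$ map inside and outside trees into the unit ball of $\mathbb R^m$. These maps are efficiently computable and known to the learner. Let $N_a$ be the expected number of nodes labeled $a$. We write $\mathbf E_a$ for the expected sum over these nodes, divided by $N_a$. Column $h$ of the matrix $I^a$ is the mean of $\phi$ over trees generated from $a(h)$. Define

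$$\Omega^a=\mathbf E_a[\phi\psi^\top],\qquad \sigma=\min_a\sigma_m(\Omega^a),\qquad \xi=\min_a\sigma_m(I^a),\qquad \gamma=\min T^{a\to b\,c}_{h_1,h_2,h_3}.$$

**Definition 1** *An L-PCFG with $m$ hidden states, $m$ words and at most $\log m$ non-terminals is* well-conditioned *if*

- *$\sigma,\xi,\gamma\ge m^{-9}$;*
- *$N_a\ge m^{-2}\,\mathbf E|t|$ for all $a$;*
- *$\mathbf E|t|^2\le m^4$.*

*It is* short *if, for every $j$, a tree has more than $j$ binary rules with probability at most $e^{-j/128}$.*

Theorem 8 of Cohen et al. (2014) bounds by $\epsilon$ the $\ell_1$ error of the spectral algorithm on trees with $N$ binary rules and a given root. The required number of sampled roots, and of sampled nodes with each label, is polynomial in $N$, $m$, the vocabulary size, $\log|\mathcal N|$, $1/\epsilon$, $1/\sigma$, $1/\xi$ and $1/\gamma$. By Markov's inequality only sizes $N\le m^2/\epsilon$ matter. So the spectral algorithm learns well-conditioned grammars in time polynomial in $m/\epsilon$.

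**Remark 2** *Cohen et al. sample a tree and then a uniform node of it. When sizes vary, this introduces a weight $1/|t|$ that couples the inside and outside trees. The conditional independence used in their analysis holds for the weighting $\mathbf E_a$ above. To sample with this weighting, draw a tree and an index in $[N]$, and keep the indexed node if it exists. Truncation changes the distribution by at most $m^4/N$.*

### 4.3 The Main Theorem

We use the randomized exponential time hypothesis (ETH) in the following form: no bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with $n_0$ clauses in time $2^{o(n_0)}$ (Impagliazzo et al., 2001).

A proper learner may draw independent trees. It must write out an L-PCFG with rational parameters over the same non-terminals and words. It may use any number of hidden states.

**Theorem 3** *Assume randomized ETH, and fix $0<c<1/3$. No algorithm with running time $m^{(\log m)^c}$ achieves either of the following with probability at least $2/3$:*

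1. *For every well-conditioned L-PCFG, return an L-PCFG within total variation distance $0.99$.*
2. *For every short, well-conditioned L-PCFG, return an L-PCFG within total variation distance $1/m$.*

*This remains true if the algorithm is also given an exact tensor form of the target, of bit length polynomial in $m$.*

See Appendix C for a proof. The second part is tight up to the power of the logarithm.

**Proposition 4** *Short, well-conditioned L-PCFGs can be properly learned to distance $1/m$ in time $m^{O(\log m)}$.*

*Proof:* All but $1/(4m)$ of the mass lies on trees with $O(\log m)$ nodes, and there are $m^{O(\log m)}$ such trees. With $m^{O(\log m)}$ samples, the empirical distribution on these trees is within distance $1/m$ of the target with probability at least $2/3$. An L-PCFG reproduces this distribution by giving each node of each retained tree its own hidden state. ■

## 5. Roadmap

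The next three sections give a reduction from satisfiability.

- Section 6 encodes a formula as a moment vector and a four-linear form.
- Section 7 builds a well-conditioned grammar from the moments.
- Section 8 uses the form to decide satisfiability from any grammar returned by the learner.

## 6. From Formulas to Moments

**Theorem 5** *From a 3-CNF formula $\Phi$ with $n_0$ clauses one can compute:*

- *integers $n$, $k=\sqrt n$ and $L=4k$, with $n_0\le n\le n_0(\log n_0)^{O(1)}$;*
- *a power of two $d$, with $n^{1/4}\le\log d=O(n^{1/4}\log^3n)$;*
- *a rational vector $M^*\in(\mathbb R^d)^{\otimes L}$;*
- *a rational four-linear form $W$ on $(\mathbb R^{d-1})^{\otimes k}$, with $|W(a_1,\dots,a_4)|\le\prod_i\|a_i\|$.*

*The computation takes time polynomial in $d^L$, and the following hold.*

1. *If $\Phi$ is satisfiable, there is a random tuple $(v_1,\dots,v_L)$ of vectors in $\mathbb R^{d-1}$, taking $2^{O(n)}$ values, such that $\mathbf E\bigotimes_j(1,v_j)=M^*$. Every value of the tuple satisfies*
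$$\|v_j\|\le\frac1{2n},\qquad W(v_1\otimes\dots\otimes v_L)\ge\tfrac14(4n)^{-L}.$$
2. *If $\Phi$ is unsatisfiable, then for all $a_1,\dots,a_4$,*
$$|W(a_1,\dots,a_4)|\le2^{-\Omega(k\log^2n)}\prod_i\|a_i\|.$$

*Proof:* see Appendix A. ■

The tuple in the first case encodes a satisfying assignment, but its moments are computed without one. The gap between the two cases is large enough to absorb any loss of the form $2^{O(k\log n)}$. For the rest of the paper we set

$$D=d^L,\qquad m=D^6,\qquad \theta=\tfrac18(8n)^{-L}.$$

Then $\log m=O(n^{3/4}\log^3n)$ and $\theta\ge1/D$.

## 7. Hiding the Witness in a Well-Conditioned Grammar

### 7.1 The Vocabulary

The words are the $m$ polynomials of degree less than $6L$ over the field with $d$ elements. Fix a nontrivial additive character $\chi$ of this field; its values are $\pm1$. Draw $\nu\in\{\pm1\}^{d-1}$ uniformly, with coordinates indexed by the nonzero field elements. Associate with the word $x$ the sign vector

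$$g_x(i)=\nu_i\,\chi(x(i)).$$

For any fixed $\nu$ and uniform $x$, any $6L$ coordinates of $g_x$ are independent uniform signs. In particular $\mathbf Eg_x=0$ and $\mathbf Eg_xg_x^\top=I$. For a string of $L$ words, define

$$F(x_1\dots x_L)=W(g_{x_1}\otimes\dots\otimes g_{x_L}).$$

The bound on $W$ gives $|F|\le D$.

In the remainder of this section $\Phi$ is satisfiable. For fixed $x$ and $\|v\|\le1/(2n)$, Hoeffding's inequality gives $P_\nu(|\langle v,g_x\rangle|>1/2)\le2e^{-n^2/2}$. By a union bound, with probability $1-o(1)$,

$$|\langle v_j,g_x\rangle|\le1/2\quad\text{for all $j$, all $x$, and all values of the tuple in Theorem 5.}\tag{2}$$

We fix a $\nu$ with this property.

### 7.2 A Chain with the Required Moments

Take a $d\times d$ Hadamard matrix whose first column is $\mathbf 1$. Let $\zeta_i\in\mathbb R^{d-1}$ be the rest of row $i$, divided by $2d$. Then

$$\sum_i\zeta_i=0,\qquad \|\zeta_i\|\le1,\qquad |\langle\zeta_i,g_x\rangle|\le1/2.$$

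Put $K=D^5$ and $M=(M^*+e_1)/2$.

**Lemma 6** *There are tuples $(v_{\kappa,1},\dots,v_{\kappa,L})$ and probabilities $\omega_\kappa\ge1/(2K)$, for $\kappa\in[K]$, such that*

$$\sum_\kappa\omega_\kappa\bigotimes_j(1,v_{\kappa,j})=M.$$

*The first $D$ tuples are the tuples $(\zeta_{i_1},\dots,\zeta_{i_L})$, and their weights are at least $1/(4D)$. The others are values of the tuple in Theorem 5.*

*Proof:* see Section B.1. ■

A hidden state is a tuple $h=(\kappa,i_1,\dots,i_L)\in[K]\times[d]^L$, so there are $m$ states. Define the distribution $\mu_h=\omega_\kappa/D$, which satisfies $\mu_h\ge1/(2m)$.

*Step $j$* of the chain emits the word $x$ with probability

$$\frac{1+\langle v_{\kappa,j}+\zeta_{i_j},\,g_x\rangle}{m}\in[0,2/m],$$

and then redraws $i_j$ uniformly. Step $L$ finishes by redrawing the whole state from $\mu$.

The indices $i_j$ have no effect on the distribution of the words, since the $\zeta_i$ average to zero. Their purpose is to make the emission distributions of every component $\kappa$ span the same linear space. The components then differ only by a change of basis.

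Started from $\mu$, steps $1,\dots,L$ generate the distribution

$$p_0(x_1\dots x_L)=\sum_\kappa\omega_\kappa\prod_j\frac{1+\langle v_{\kappa,j},g_{x_j}\rangle}m.$$

Thus $\mathbf E_{p_0}\bigotimes_j(1,g_{x_j})=M$, and Theorem 5 gives

$$p_0(x)\le(2/m)^L,\qquad \mathbf E_{p_0}F=\tfrac12\,\mathbf E\,W(v_1\otimes\dots\otimes v_L)\ge2^L\theta.\tag{3}$$

### 7.3 The Grammar

The in-terminals are $A_1,\dots,A_L$, with $A_{L+1}=A_1$. The pre-terminals are $X$, $X_+$ and $X_-$. We identify both the words and the hidden states with $[m]$.

For a pre-terminal $a$, let $G^a=I$ and let $\mu^a$ be uniform. For an in-terminal $a$, let $\mu^a=\mu$. Section B.2 defines matrices $G^a$ for the in-terminals, with

$$\|G^a\|\le m,\qquad\|(G^a)^{-1}\|\le m.\tag{4}$$

Figure 1 gives the grammar. By Eq. 4, all of its probabilities are nonnegative.

> **Parameters:** $\lambda\in\{1/m,\,1/8\}$ and $\rho=1/(2m^2)$.
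>
> The root is $A_1(h)$ with $h\sim\mu$. A pre-terminal in state $x$ emits the word $x$. An in-terminal $a=A_j$ in state $h$ chooses one of four actions.
>
> - *Main action* (probability $1-4\lambda$). Run step $j$, obtaining a word $x$ and a state $h'$. Produce $X(x)\ A_{j+1}(h')$.
> - *Inside probe* (probability $2\lambda$). Produce $X(x)\ X_\pm(y)$ with probability $(1\pm\rho\,G^a_{y,h})/(2m^2)$.
> - *Outside probe* (probability $\lambda$). Produce $X_\pm(y)\ c(h')$ with probability $(\mu^c_{h'}\pm\rho\,[(G^c)^{-1}]_{h',y})/(2m|\mathcal N|)$.
> - *Smoothing* (probability $\lambda$). Produce $b(h_2)\ c(h_3)$ with probability $\mu^b_{h_2}\mu^c_{h_3}/|\mathcal N|^2$.
>
> The probability of a rule is the sum of the contributions of the four actions.

Figure 1: The target grammar.

The features are local. If $t$ is a pre-terminal over the word $y$, then $\phi(t)=e_y$. If the right child of the root of $t$ is $X_\pm$ over $y$, then $\phi(t)=\pm e_y$. If the left sibling of a node is $X_\pm$ over $y$, its outside tree has $\psi=\pm e_y$. In all other cases the features are zero.

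**Theorem 7** *Suppose $\Phi$ is satisfiable and Eq. 2 holds. The grammar in Figure 1 is well-conditioned, and it is short when $\lambda=1/8$. Its tensor form with respect to the matrices $G^a$ can be computed from $M^*$, $\nu$ and $\lambda$ in time polynomial in $m$.*

See Appendix B for a proof.

## 8. Testing a Learned Grammar

Call a leftmost derivation *regular for $j$ steps* if its first $j$ binary rules are $A_1\to X\,A_2$, $A_2\to X\,A_3$, and so on cyclically. Divide the words produced by these steps into *segments* of length $L$.

Fix a grammar $\hat{\mathcal G}$. Let $q_r(x)$ be the probability, under $\hat{\mathcal G}$, that the derivation is regular for $rL$ steps and has $r$th segment $x$. This probability is conditioned on regularity for $(r-1)L$ steps and on the observed first $r-1$ segments. We set $q_r=0$ if the condition has probability zero. The forward algorithm computes $q_r(x)$ in polynomial time.

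A derivation that is regular for $rL$ steps, with $r$th segment $x$, receives the score

$$Y_r=F(x)-D\,[\![q_r(x)>m^{1-L}]\!].$$

Any other derivation has $Y_r=0$. Thus $|Y_r|\le2D$. The penalty prevents a grammar from scoring well by concentrating on a few strings.

**Theorem 8** *Suppose $\Phi$ is unsatisfiable and $\hat{\mathcal G}$ has at most $2^n$ hidden states. Under $\hat{\mathcal G}$, the expectation of $Y_r$ given the history before segment $r$ is at most $\theta/4$. This holds for every $r$ and every $\nu$.*

*Proof:* see Section C.1. ■

This is where nonnegativity matters. Conditioning on three hidden states splits a segment into four independent parts, and these conditional distributions are mixed with weights of total size at most one. A model with signed weights has no such bound.

Figure 2 gives the full reduction.

> **Input:** A formula $\Phi$, and a learner with running time $T=m^{(\log m)^c}$.
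>
> 1. Compute $M^*$ and $W$, and draw $\nu$. Set $\lambda=1/m$ for part 1 of Theorem 3, or $\lambda=1/8$ for part 2.
> 2. Compute tensors by the procedure of Theorem 7. Run the learner, using the tensors to sample its trees. Reject if a sampling probability is invalid, if a tree exceeds $m^2T$ nodes, or if the learner does not return an L-PCFG $\hat{\mathcal G}$ in time $T$.
> 3. Let $R=D^5$.
>    - For part 1, draw the first $RL$ steps of $n$ derivations from $\hat{\mathcal G}$. Accept if one of them has $\sum_{r\le R}Y_r\ge R\theta/2$.
>    - For part 2, draw the first $L$ steps of $R$ derivations from $\hat{\mathcal G}$. Accept if the average of $Y_1$ is at least $\theta/2$.

Figure 2: Deciding satisfiability with a proper learner.

## 9. Discussion

The unknown matrices $G^a$ in the spectral method can look like a matter of presentation. Theorem 3 shows that they have computational content. A well-conditioned grammar can be known exactly in one basis while no efficient procedure finds even a rough nonnegative model of it, of any polynomial size. A guarantee for EM, or for any other proper learner, therefore needs an assumption beyond the singular value condition, such as that of Cohen and Collins (2014).

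The result is a worst-case statement, and does not predict the behavior of EM on a particular treebank. Two quantitative questions remain open. For short grammars, the optimal power of $\log m$ in the exponent lies between $1/3$ and $1$. For general well-conditioned grammars, we do not know whether quasi-polynomial time suffices.

## Appendix A. Proof of Theorem 5

We first build a constraint system whose local views can be simulated. We then encode its assignments as vectors, and bound the form $W$ in the unsatisfiable case.

### A.1 A Constraint System with Computable Marginals

A *constraint* is an ordered pair of variables $(u,u')$ with a set of allowed pairs of values. A pair of assignments $(w,w')$ violates it if $(w(u),w'(u'))$ is not allowed.

**Lemma 9** *There are constants $B,\Delta,c_0>0$ and a finite alphabet $\Sigma$ with the following property. In polynomial time, $\Phi$ can be mapped to a constraint system over $\Sigma$ with $n$ blocks of $B$ variables, each variable lying in at most $\Delta$ constraints. Here $n$ is a square, $n_0\le n\le n_0(\log n_0)^{O(1)}$, and:*

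1. *If $\Phi$ is unsatisfiable, every pair $(w,w')$ violates at least $c_0n$ constraints.*
2. *If $\Phi$ is satisfiable, there is a random assignment $w$ such that $(w,w)$ violates no constraint. For any set $V$ with at most four variables from each block, the law of $w$ on $V$ can be computed exactly from $\Phi$ in time $2^{O(|V|)}n^{O(1)}$.*

*Proof:* We use the quasi-linear PCP theorem (Dinur, 2007, Theorem 8.1), followed by the degree reduction of Papadimitriou and Yannakakis (1991). Together they map $\Phi$ in polynomial time to a 3-CNF formula with $n_0(\log n_0)^{O(1)}$ clauses, in which every variable occurs a bounded number of times. Satisfiability is preserved. If $\Phi$ is unsatisfiable, every assignment violates a constant fraction of the new clauses. By taking copies, we may assume there are at least $n_0$ clauses.

Regard the variables as unknowns $y_i\in\mathbb F_5$, and a negated variable as $1-y_i$. Require that the literals of each clause have nonzero sum, and that $y_i-2$, $y_i-3$ and $y_i-4$ be nonzero. This gives conditions

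$$f_e(y)=c_e+\sum_ic_{e,i}\,y_i\ne0,$$

each involving at most three unknowns. Each unknown occurs in at most $\Delta_0$ conditions, for a constant $\Delta_0$. An assignment violating $j$ conditions can be rounded to a Boolean assignment violating $O(j)$ clauses, so a constant gap is preserved.

**Cells and checks.** Let $\ell=24\Delta_0+25$. We introduce *cells* with values in $\mathbb F_5$. Each unknown $y_i$ has cells $y_{i,1},\dots,y_{i,\ell}$, called its shares. Each condition $e$ has its own cells $s_{0,j}$, $s_{l,j}$, $r_l$ and $o_{l,j}$, for $l,j\in[\ell]$. With the index $j$ read cyclically, its *checks* are

$$s_{0,j}=[\![j=1]\!]\,c_e+\sum_ic_{e,i}\,y_{i,j},$$

$$r_l\ne0\quad\text{and}\quad s_{l,j}=r_l\,s_{l-1,j}+o_{l,j}-o_{l,j-1},$$

$$s_{\ell,j}=[\![j=1]\!].$$

Each check involves at most five cells. If all checks for $e$ hold and $y_i=\sum_jy_{i,j}$, summing over $j$ gives $r_1\cdots r_\ell\,f_e(y)=1$. Hence $f_e(y)\ne0$.

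Take $\Sigma=\mathbb F_5^5$, with one variable for each cell and one for each check. A cell variable stores its value in its first coordinate. A check variable stores values for its cells. For each cell $u$ of each check $u'$, the constraint $(u,u')$ requires that the values stored at $u'$ pass the check and agree with $u$.

The shares of an unknown form one block, and the cells and checks of a condition form another. Pad with unconstrained variables and blocks, so that blocks have equal size and their number is a square. Every condition violated by the share sums in $w$ forces a violated constraint at one of its checks, whatever $w'$ is. This proves part 1.

**Simulation.** Suppose $y$ satisfies all conditions. Choose cell values uniformly among those that pass all checks and have share sums $y$. Fill in the check variables accordingly, and set everything unused to zero. This defines $w$.

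The values on $V$ are determined by a set $P$ of cells. This set contains at most 20 cells belonging to each condition, and at most $4+4\Delta_0$ shares of each unknown. For each condition, choose a level $l^*\in[\ell]$ such that $P$ contains neither $r_{l^*}$ nor any $o_{l^*,j}$. Call the shares, and the cells $r_l$ and $o_{l,j}$ with $l\ne l^*$, *free*.

Fix values for the free cells, with nonzero $r_l$ and correct share sums. The rows $s_{l,\cdot}$ with $l<l^*$ are determined by working forward from row 0. The remaining rows are determined by working backward from row $\ell$. Rows $l^*-1$ and $l^*$ both have nonzero sums. So there is exactly one choice of $r_{l^*}$, which is nonzero, and then exactly five choices of $o_{l^*,\cdot}$.

The number of completions is thus constant. It follows that the free cells are independent and uniform on their ranges, apart from the constraints on the share sums.

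A cell $s_{l,j}$ depends on the shares only through those with second index $j$. Therefore $P$ depends on at most $4+24\Delta_0<\ell$ shares of each unknown. These shares are independent and uniform, regardless of $y$. The law on $V$ is obtained by enumerating the $O(|V|)$ free cells on which it depends. ■

### A.2 The Vectors and the Form

Divide the blocks into $k=\sqrt n$ *groups* of $k$ blocks. Let $\tau=\lceil n^{1/4}\log^2n\rceil$, and let $\eta$ be a power of two with

$$n^{-1/4}\log n\le\eta^2\le4n^{-1/4}\log n.$$

A partial assignment $z$ is *admissible* if it assigns at most one variable in each block and at most $\tau$ variables in each group. We write $|z|$ for the number of assigned variables. Let $Z_j$ be the set of admissible partial assignments within group $j$. Then $Z=Z_1\times\dots\times Z_k$ is the set of all admissible partial assignments.

Let $d$ be the least power of two exceeding $|Z_j|$. Since $2^\tau\le|Z_j|\le(1+kB|\Sigma|)^\tau$, it satisfies the bounds in the theorem. Padding with zeros embeds $\mathbb R^{Z_j}$ in $\mathbb R^{d-1}$, and $\mathbb R^Z$ in $(\mathbb R^{d-1})^{\otimes k}$.

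For a full assignment $w$, define

$$v_j(w)[z]=\beta\,\eta^{|z|}\,[\![z\text{ agrees with }w]\!],\qquad z\in Z_j.$$

The norm of this vector does not depend on $j$ or $w$. Choose $\beta$ to be a power of two for which the norm lies between $1/(4n)$ and $1/(2n)$. Set $v_{j+k}=v_j$ to obtain $L$ vectors.

For the random $w$ of Lemma 9, each entry of $\mathbf E\bigotimes_{j\le L}(1,v_j(w))$ is a known constant times the probability that $w$ agrees with four admissible partial assignments. These involve at most four variables per block, and at most $4k\tau$ variables in total. Define $M^*$ by running the computation of Lemma 9 on each entry, whether or not $\Phi$ is satisfiable. This takes time polynomial in $d^L$.

Call a variable $u$ *open* in $z$ if its block is unassigned and its group has fewer than $\tau$ assigned variables. Let $U\subseteq\mathbb R^Z$ be the subspace of vectors $a$ such that

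$$\sum_{\alpha\in\Sigma}a[z\cup\{u\mapsto\alpha\}]=\eta\,a[z]\quad\text{whenever $u$ is open in $z$.}\tag{5}$$

Let $\Pi$ be the orthogonal projection onto $U$. It is rational and can be found by Gaussian elimination.

A pair $(z,z')$ violates the constraint $(u,u')$ if $z$ assigns $u$, $z'$ assigns $u'$, and the two values are not allowed. Let $\mathcal A_j$ be the set of pairs in $Z\times Z$ that violate at most $2\Delta j$ constraints and have $|z|,|z'|\le2B\eta^2n+j$. Define

$$W(a_1,a_2,a_3,a_4)=\sum_{(z,z')\in\mathcal A_0}(\Pi a_1)[z]\;(\Pi a_2)[z']\;(\Pi a_3)[z]\;(\Pi a_4)[z'].\tag{6}$$

The Cauchy–Schwarz inequality gives $|W(a_1,\dots,a_4)|\le\prod_i\|a_i\|$.

### A.3 The Satisfiable Case

Let $v=v_1(w)\otimes\dots\otimes v_k(w)$. Then $v[z]=\beta^k\eta^{|z|}[\![z\text{ agrees with }w]\!]$, so $v\in U$.

Draw $z$ with probability $v[z]^2/\|v\|^2$. The number of assigned variables in a group is binomial with parameters $k$ and $B\eta^2/(1+B\eta^2)$, conditioned to be at most $\tau$. Hence $\mathbf E|z|\le B\eta^2n$, and $|z|\le2B\eta^2n$ with probability at least $1/2$.

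Two partial assignments that agree with $w$ violate no constraint. It follows that

$$W(v,v,v,v)\ge\tfrac14\|v\|^4\ge\tfrac14(4n)^{-L}.$$

There are at most $|\Sigma|^{Bn}$ assignments $w$. This proves part 1 of Theorem 5.

### A.4 The Unsatisfiable Case

Put $J=\lfloor c_0\eta^4n/(8\Delta|\Sigma|^4)\rfloor=\Theta(k\log^2n)$.

**Lemma 10** *If $\Phi$ is unsatisfiable and $a,a'\in U$ are unit vectors, then*

$$\sum_{(z,z')\in\mathcal A_0}a[z]^2\,a'[z']^2\le2^{-J}.$$

*Proof:* Give the pair $(z,z')$ the mass $a[z]^2a'[z']^2$, and let $P_j\le1$ be the mass of $\mathcal A_j$. It suffices to show that $P_{j+1}\ge2P_j$ for $j<J$.

Fix $(z,z')\in\mathcal A_j$. Both partial assignments have size $O(n^{3/4}\log n)$. Each therefore touches $o(n)$ blocks, and reaches the limit $\tau$ in only $O(k/\log n)$ groups. So all but $o(n)$ variables are open in both.

For $u$ open in $z$, let $w(u)$ be a value $\alpha$ that maximizes $|a[z\cup\{u\mapsto\alpha\}]|$. By Eq. 5, this maximum is at least $\eta\,|a[z]|/|\Sigma|$. Define $w'$ in the same way from $a'$ and $z'$, and complete both assignments arbitrarily.

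By Lemma 9 and the degree bound, $(w,w')$ violates at least $c_0n/2$ constraints $(u,u')$ with $u$ open in $z$ and $u'$ open in $z'$. For each such constraint, form the pair

$$\big(z\cup\{u\mapsto w(u)\},\ z'\cup\{u'\mapsto w'(u')\}\big).$$

This adds at most $2\Delta$ violations, so the new pair lies in $\mathcal A_{j+1}$. Its mass is at least $(\eta/|\Sigma|)^4$ times the mass of $(z,z')$.

Conversely, a pair in $\mathcal A_{j+1}$ arises in at most $2\Delta(j+1)$ ways. The chosen constraint must be one that the pair violates, and deleting its two variables recovers $(z,z')$. Summing over $\mathcal A_j$ gives

$$2\Delta(j+1)\,P_{j+1}\ge\frac{c_0n}2\,\frac{\eta^4}{|\Sigma|^4}\,P_j.$$

Since $j+1\le J$, this implies $P_{j+1}\ge2P_j$. ■

Apply Cauchy–Schwarz to Eq. 6, and then apply Lemma 10 to $(\Pi a_1,\Pi a_2)$ and to $(\Pi a_3,\Pi a_4)$. The result is $|W(a_1,\dots,a_4)|\le2^{-J}\prod_i\|a_i\|$, which completes the proof of Theorem 5. ■

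## Appendix B. Proof of Theorem 7

For $\|v\|\le1$, let $Q(v)$ be the $d\times d$ matrix whose $i$th column is $(1,v+\zeta_i)$. The singular values of $Q(0)$ are $\sqrt d$ and $1/(2\sqrt d)$. Also

$$Q(v)=\begin{pmatrix}1&0\\v&I\end{pmatrix}Q(0),$$

where the first factor and its inverse have norm at most 2. Hence

$$\|Q(v)\|\le d,\qquad\|Q(v)^{-1}\|\le d,\qquad Q(v)\mathbf 1/d=(1,v),\qquad\mathbf 1^\top Q(v)^{-1}=e_1^\top.\tag{7}$$

### B.1 Proof of Lemma 6

The random vector $\bigotimes_j(1,v_j)$ has mean $M^*$ and squared norm at most $(1+1/(4n^2))^L\le2$. By a variance calculation, some $K-D$ values of it have an average within $\sqrt{2/(K-D)}$ of $M^*$. Give each of the corresponding tuples weight $1/(2(K-D))$.

The vectors $\bigotimes_j(1,\zeta_{i_j})$ are the columns of $Q(0)^{\otimes L}$, and their average is $e_1$. Give each of them weight $1/(2D)$. The total weighted sum is now within $K^{-1/2}$ of $M$.

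By Eq. 7, the error can be removed by changing each of these $D$ weights by at most $DK^{-1/2}\le1/(4D)$. The final weights sum to one, because the first entry of $M$ is one. ■

### B.2 The Change of Basis

Let $\Theta$ be the $K\times D$ matrix with rows $\omega_\kappa\bigotimes_j(1,v_{\kappa,j})^\top$. Let $\Theta_0$ consist of its first $D$ rows, and $\Theta_1$ of the rest. Lemma 6 and Eq. 7 give $\|\Theta\|\le2^{L/2}\le D$ and $\|\Theta_0^{-1}\|\le4D^2$. Define

$$\Gamma=\begin{pmatrix}\Theta_0&0\\\Theta_1&I\end{pmatrix}^{-1}.$$

Then $\|\Gamma\|\le D^4$ and $\|\Gamma^{-1}\|\le D^4$. Moreover,

$$\Gamma\Theta=\begin{pmatrix}I_D\\0\end{pmatrix},\qquad\mathbf 1^\top\Gamma^{-1}=(M^\top,1,\dots,1).\tag{8}$$

For $j=1,\dots,L+1$, set

$$G_j=(\Gamma\otimes I_D)\bigoplus_{\kappa\in[K]}\Big(I_d^{\otimes(j-1)}\otimes Q(v_{\kappa,j})\otimes\dots\otimes Q(v_{\kappa,L})\Big).$$

Take $G^{A_j}=G_j$ for $j\le L$. These matrices and their inverses have norm at most $D^5$, which proves Eq. 4.

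### B.3 The Tensor Form Depends Only on the Moments

Let $E_{j,x}$ be the matrix whose $(h',h)$ entry is the probability that step $j$ emits $x$ and moves from $h$ to $h'$. For $j=L$ we omit the final redrawing from $\mu$. This matrix is block diagonal in $\kappa$. Within block $\kappa$ it acts only on the $j$th tensor factor, where it equals

$$\frac{\mathbf 1\,(1,g_x)^\top}{dm}\,Q(v_{\kappa,j}).$$

A matrix of the form $I_K\otimes A$ commutes with $\Gamma\otimes I_D$. Using this fact and Eqs. 7 and 8, we obtain

$$G_{j+1}E_{j,x}G_j^{-1}=I_K\otimes I_d^{\otimes(j-1)}\otimes\frac{\mathbf 1\,(1,g_x)^\top}{dm}\otimes I_d^{\otimes(L-j)},\tag{9}$$

$$\mathbf 1^\top G_j^{-1}=(M^\top,1,\dots,1)\otimes(\mathbf 1^\top)^{\otimes(j-1)}\otimes(e_1^\top)^{\otimes(L-j+1)},\tag{10}$$

$$G_j\mu=\Big(I_K\otimes(\mathbf 1e_1^\top/d)^{\otimes(j-1)}\otimes I_d^{\otimes(L-j+1)}\Big)\sum_{\kappa\le D}e_\kappa\otimes e_\kappa.\tag{11}$$

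The right-hand sides involve only $M$ and the vectors $g_x$. The tuples and weights of Lemma 6 have disappeared.

We now apply Eq. 1 to each action in Figure 1, leaving out known scalar factors.

- *Main action.* The slice for the word $x$ is given by Eq. 9 when $j<L$. When $j=L$ it is $(G_1\mu)(\mathbf 1^\top G_{L+1}^{-1})(G_{L+1}E_{L,x}G_L^{-1})$.
- *Inside probe.* The dependence on the parent state is the row vector $\mathbf 1^\top\pm\rho\,e_y^\top G^a$. It becomes $\mathbf 1^\top(G^a)^{-1}\pm\rho\,e_y^\top$.
- *Outside probe.* The parent factor becomes $\mathbf 1^\top(G^a)^{-1}$, and the factor for the right child becomes $G^c\mu^c\pm\rho\,e_y$.
- *Smoothing.* The three factors become $\mathbf 1^\top(G^a)^{-1}$, $G^b\mu^b$ and $G^c\mu^c$.

The lexical vectors are $e_x^\top$, and the root vector is $G_1\mu$. By Eqs. 9–11, all of these quantities can be computed in time polynomial in $m$.

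### B.4 Conditioning

**Tree sizes.** The number of in-terminal children of an in-terminal has a law that does not depend on its label or state. It takes values in $\{0,1,2\}$ and has mean at most $1-\lambda$. The in-terminal nodes therefore form a subcritical Galton–Watson tree.

The size of this tree has mean $N_{\mathcal I}\le1/\lambda$ and variance at most $1/\lambda^3$. The whole tree is at most three times as large, so $\mathbf E|t|^2\le18/\lambda^3\le m^4$. Outside probes give $N_a\ge\lambda N_{\mathcal I}/|\mathcal N|\ge m^{-2}\,\mathbf E|t|$.

A tree has more than $j$ in-terminals only if the first $j$ in-terminals expanded have at least $j$ in-terminal children in total. For $\lambda=1/8$, Hoeffding's inequality bounds the probability of this by $e^{-j/128}$. So the grammar is short in that case.

**Rule probabilities.** Smoothing gives $\gamma\ge\lambda/(4m^2|\mathcal N|^2)\ge m^{-4}$.

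**Inside features.** For a pre-terminal, $I^a=I$. For an in-terminal, the main action gives $\phi=0$. Outside probes and smoothing produce right children $X_+(y)$ and $X_-(y)$ equally often, so their contributions cancel. The inside probe leaves

$$I^a=\frac{2\lambda\rho}m\,G^a.$$

By Eq. 4, $\xi\ge m^{-5}$.

**Outside features.** Only outside probes and smoothing produce a left child $X_\pm$, and the contributions of smoothing cancel. Hence

$$\mathbf E_a\big[[\![\text{the state is }h]\!]\,\psi_y\big]=\frac{N_{\mathcal I}}{N_a}\,\frac{\lambda\rho}{m|\mathcal N|}\,[(G^a)^{-1}]_{h,y}.$$

Inside and outside trees are independent given the label and state of a node. So $\Omega^a$ is the product of $I^a$ and the matrix just displayed, which is a positive multiple of the identity. Since $N_a\le3N_{\mathcal I}$,

$$\sigma\ge\frac{2\lambda^2\rho^2}{3m^2|\mathcal N|}\ge m^{-9}.$$

This completes the proof of Theorem 7. ■

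## Appendix C. Proofs of Theorems 8 and 3

### C.1 Proof of Theorem 8

We first bound the moments of a distribution on $k$ words that has no large atom.

**Lemma 11** *Let $\alpha\ge0$ be a function on $[m]^k$, with $\sum_x\alpha(x)\le1$ and $\alpha(x)\le\Lambda m^{-k}$ for all $x$. Then*

$$\Big\|\sum_x\alpha(x)\,g_{x_1}\otimes\dots\otimes g_{x_k}\Big\|\le\Lambda^{1/(6L)}\,(6L)^{k/2}.$$

*Proof:* Fix a unit vector $b$. Put $f(x)=\langle b,\,g_{x_1}\otimes\dots\otimes g_{x_k}\rangle$ and $s=6L$. Function norms below are taken under the uniform distribution.

The coordinates of each $g_{x_i}$ are $s$-wise independent, and $s$ is even. So $\mathbf Ef^s$ is unchanged if all coordinates are replaced by fully independent signs. For a polynomial of degree $k$ in independent signs, the inequality of Bonami (1970) states that $\|f\|_s\le(s-1)^{k/2}\|f\|_2$. Here $\|f\|_2=1$.

The function $m^k\alpha$ has mean at most 1 and maximum at most $\Lambda$, so $\|m^k\alpha\|_{s/(s-1)}\le\Lambda^{1/s}$. Hölder's inequality gives $\sum_x\alpha(x)f(x)\le\Lambda^{1/s}s^{k/2}$. Maximizing over $b$ proves the lemma. ■

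Now fix the history before segment $r$. If it is not regular, then $Y_r=0$. Otherwise write $q=q_r$, and let $S\le2^n$ be the number of hidden states.

Split the segment into four parts $x^1,\dots,x^4$ of $k$ words each. Summing over the states of the three in-terminals between the parts gives

$$q(x)=\sum_cw_c\prod_{i=1}^4\alpha_{c,i}(x^i).$$

There are at most $S^3$ terms, each $\alpha_{c,i}$ is a probability distribution, and the weights satisfy $w_c\ge0$ and $\sum_cw_c\le1$.

Let $\Lambda=S^3m^2\le2^{4n}$. Let $\mathcal B_i$ be the set of strings $x^i$ with $\alpha_{c,i}(x^i)>\Lambda m^{-k}$ for some $c$. Then $|\mathcal B_i|\le m^{k-2}$. Let $\mathcal B$ be the set of segments with $x^i\in\mathcal B_i$ for some $i$, so that $|\mathcal B|\le4m^{L-2}$.

Write $\mathcal H=\{x:q(x)>m^{1-L}\}$. Then $q(\mathcal B)\le q(\mathcal H)+4/m$, and therefore

$$\sum_{x\in\mathcal B}q(x)F(x)-D\,q(\mathcal H)\le4D/m.\tag{12}$$

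The complement of $\mathcal B$ is a product set. By multilinearity,

$$\sum_{x\notin\mathcal B}q(x)F(x)=\sum_cw_c\,W(a_{c,1},\dots,a_{c,4}),\qquad a_{c,i}=\sum_{y\notin\mathcal B_i}\alpha_{c,i}(y)\,g_{y_1}\otimes\dots\otimes g_{y_k}.$$

Lemma 11 gives $\|a_{c,i}\|\le2^{O(k\log n)}$. Part 2 of Theorem 5 then bounds this sum by $2^{-\Omega(k\log^2n)}$.

Adding Eq. 12, the conditional expectation of $Y_r$ is at most $2^{-\Omega(k\log^2n)}+4D^{-5}$. This is at most $\theta/4$, because $\theta=2^{-O(k\log n)}$ and $\theta\ge1/D$. ■

### C.2 Proof of Theorem 3

Suppose that a learner exists, and run the algorithm in Figure 2.

**Running time.** Since $\log m=O(n^{3/4}\log^3n)$ and $c<1/3$, there is a $\delta>0$ with

$$\log T=(\log m)^{1+c}\le n^{1-\delta}.$$

Every step uses rational arithmetic and takes time polynomial in $m$ and $T$. Rational probabilities can be sampled within this time with negligible total error. The running time is thus $2^{O(n^{1-\delta})}=2^{o(n_0)}$. Any returned grammar has at most $T\le2^n$ hidden states.

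**Concentration.** Consider $R=D^5$ scores, each bounded by $2D$ in absolute value. By Azuma's inequality, their average exceeds the average of their conditional means by $\theta/4$ or more with probability at most

$$\exp\!\big(-R\theta^2/(512D^2)\big)\le e^{-D/512}.\tag{13}$$

The same bound holds for downward deviations.

**Unsatisfiable formulas.** By Theorem 8 and Eq. 13, either test accepts with probability at most $ne^{-D/512}=o(1)$. This does not depend on how the learner behaves on its input.

**Satisfiable formulas.** With probability $1-o(1)$, Eq. 2 holds. By Theorem 7, the learner then receives a tensor form of a well-conditioned grammar, and samples from that grammar. Since $\mathbf E|t|\le3m$, the size limit is reached with probability $O(1/m)$. Hence with probability at least $2/3-o(1)$ we obtain a grammar $\hat{\mathcal G}$ with the promised accuracy. Fix this grammar, and the scores that it defines.

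For any history, fewer than $m^{L-1}$ segments incur the penalty. Under any distribution that gives each segment probability at most $(2/m)^L$, the expected penalty is therefore at most

$$D\,2^L/m\le\theta/8.\tag{14}$$

*Part 1.* Here $\lambda=1/m$. In the target grammar, the first $RL$ actions are all main actions with probability at least $1-4RL/m=1-o(1)$. Given this event, the $R$ segments are independent with law $p_0$. By Eqs. 3 and 14, each score has conditional mean at least $3\theta/4$.

By Eq. 13, the event $\sum_rY_r\ge R\theta/2$ has probability $1-o(1)$ under the target. It therefore has probability at least $0.01-o(1)$ under $\hat{\mathcal G}$. One of the $n$ derivations lies in this event with probability $1-o(1)$.

*Part 2.* Here $\lambda=1/8$, and the target is short. A regular step comes from either a main action or smoothing. From any state, a regular step with a given word has probability at most $2/m$, so Eq. 14 applies.

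A smoothing step emits a uniform word, independently of the other words. Since $F$ is multilinear and $\mathbf Eg_x=0$, derivations with such a step among the first $L$ contribute zero to the mean of $F$. All $L$ actions are main actions with probability $2^{-L}$. By Eqs. 3 and 14, the target has $\mathbf EY_1\ge7\theta/8$.

Under $\hat{\mathcal G}$, the mean of $Y_1$ is then at least $7\theta/8-4D/m\ge3\theta/4$. By Eq. 13, the test accepts with probability $1-o(1)$.

In both parts, the algorithm accepts satisfiable formulas with probability at least $2/3-o(1)$ and unsatisfiable formulas with probability $o(1)$. Its running time is $2^{o(n_0)}$, which contradicts randomized ETH. ■
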